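\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{mathtools}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rS}{\mathsf{S}}
\newcommand{\rM}{\mathsf{M}}
\newcommand{\rB}{\mathsf{B}}

\title{Convolution theorem in the zone of moderate deviation probabilities and its iterated logarithm threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the rate functions that an estimator can have in the zone of moderate deviation probabilities. If the Fisher information is finite and the Moderate Deviation Principle holds, then at almost every parameter the rate function equals the Bahadur bound minus half the squared support function of a convex set. For a single scale $u_n$ we prove a convolution theorem when $nu_n^2=o(\log\log n)$ and show that this range cannot be enlarged. Under a moment condition on the likelihood ratio, the convolution theorem holds at all scales and for arbitrary estimators.
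\end{abstract}

\section{Introduction}

Consider a sample $X_1,\ldots,X_n$ of independent observations with common distribution $\Pb_\theta$, where the unknown parameter ranges over an open set $\Theta\subset\R^d$. Let $I(\theta)$ be the Fisher information matrix and put $q_\theta(\tau)=\frac12\tau^TI(\theta)\tau$. For $u_n\to0$, $nu_n^2\to\infty$, the moderate deviations of an estimator $\hat\theta_n$ are described by a rate function $J_\theta$. Informally,
\[
\Pb_\theta(\hat\theta_n-\theta\approx u_n\tau)=\exp\{-nu_n^2(J_\theta(\tau)+o(1))\}.
\]
We ask which functions $J_\theta$ can occur.

For deviations of order $n^{-1/2}$, efficiency theory has two parts. One gives lower bounds for risks. The other is the convolution theorem of H\'ajek and Inagaki \cite{ha,in}, together with Le Cam's almost everywhere version of it (see \cite{be} and \cite[Ch.~8]{va}). It describes all possible limit laws. A second order extension has recently been given in \cite{hth}.

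For larger deviations the literature deals with the first part. Lower bounds go back to Bahadur \cite{ba}; see also \cite{fu}. Minimax bounds were obtained in \cite{ps} for large deviations and in \cite{er03,er12} for moderate ones. Assuming only finite Fisher information, Ermakov \cite{er25} proved that $u_n$-consistent estimators satisfy
\begin{equation}\label{bound}
\liminf_{n\to\infty}(nu_n^2)^{-1}\log\Pb_\theta(\hat\theta_n-\theta\in u_nV)\ge-\inf_{V}q_\theta
\end{equation}
for all open sets $V$. In terms of rate functions, $J_\theta\le q_\theta$. Under further conditions, maximum likelihood and Bayes estimators attain this bound \cite{er26}. It is stressed in \cite{er25} that the efficiency in \eqref{bound} depends on the direction. However, \eqref{bound} does not relate different directions to one another, and we know of no earlier result that does.

We show that they are related by the infimal convolution formula
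\begin{equation}\label{conv}
J_\theta(\tau)=\inf_{w\in\R^d}\{q_\theta(\tau-w)+R_\theta(w)\},\qquad R_\theta:\R^d\to[0,\infty].
\end{equation}
If the same rate function serves all scales $u_n$, this formula becomes
\begin{equation}\label{supp}
J_\theta(\tau)=q_\theta(\tau)-\tfrac12h_{K_\theta}^2(\tau),\qquad h_K(\tau)=\max_{\kappa\in K}\kappa^T\tau,
\end{equation}
where $K_\theta$ is a compact convex set containing $0$. In particular, efficiency in $d+1$ suitable directions forces efficiency in all of them. No regularity or uniform consistency of the estimator is assumed. The range of validity is as follows.
\begin{itemize}
\item Under finite Fisher information, the Moderate Deviation Principle implies \eqref{supp} outside a parameter set of dimension at most $d-1$. In the normal model every function \eqref{supp} with compact level sets occurs.
\item Under finite Fisher information, a rate function at one scale with $nu_n^2=o(\log\log n)$ satisfies \eqref{conv} almost everywhere. This fails as soon as $nu_n^2\ge c\log\log n$. At still larger scales, and for local Bahadur efficiency, the inequality $J_\theta\le q_\theta$ can be essentially the only restriction on a homogeneous rate function.
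\item Under a moment condition on the likelihood ratio, \eqref{conv} holds almost everywhere at every scale and for every estimator, even if no limits exist. Then $R_\theta$ can be taken to be the rate function of the difference between $\hat\theta_n$ and an efficient estimator.
\end{itemize}

The proof of \eqref{bound} compares two parameter values. Ours rests on an inequality for three nearly collinear values. Two devices are borrowed. Matching the sample size to the distance between exceptional parameters appears in Vovk's work on superefficiency \cite{vo}. The maximal function estimate that produces the iterated logarithm adapts an argument of Nguyen \cite{ng} on Sobolev spaces.

Section~\ref{s2} contains the positive results. Subsection~\ref{s21} gives the assumptions and Subsection~\ref{s22} the three-point inequality. Subsections~\ref{s23}--\ref{s25} treat the three cases listed above. Section~\ref{s3} constructs estimators with prescribed rate functions and with large exceptional sets. Section~\ref{s4} deals with scales above the threshold and with local Bahadur efficiency.

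Below, $c$ and $C$ are positive constants that may change from line to line. Open and closed balls are written $B(z,r)$ and $\bar B(z,r)$, and $\Eb[Y;A]=\Eb[Y\mathbf 1(A)]$. Estimators may use an auxiliary random element that is independent of the sample and whose law does not depend on $\theta$.

\section{Convolution theorems for parametric estimation}\label{s2}

\subsection{Main assumptions}\label{s21}

Let $\Pb_\theta$ have density $f_\theta$ with respect to a probability measure $\mu$. The following condition of finite Fisher information is assumed throughout.

\smallskip\noindent\textbf{A1.} For every $\theta\in\Theta$ there is a vector function $\phi_\theta\in\mathbb L_2(\Pb_\theta)$ such that
\[
\int\bigl(f_{\theta+\tau}^{1/2}-f_\theta^{1/2}-\tau^T\phi_\theta f_\theta^{1/2}\bigr)^2d\mu=o(|\tau|^2),\qquad\tau\to0,
\]
and $I(\theta)=4\Eb_\theta\phi_\theta\phi_\theta^T$ is positive definite.

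\smallskip
Since $\theta\mapsto f_\theta$ is then continuous in $\mathbb L_1(\mu)$, we may take $f_\theta(x)$ jointly measurable. The next condition is used only where it is mentioned.

\smallskip\noindent\textbf{A2.} For every $\theta\in\Theta$ and $p>0$ we have $\Eb_\theta(f_\theta/f_{\theta+\tau})^p\le1+O(|\tau|^2)$ as $\tau\to0$.

\smallskip
By Taylor's formula, A2 holds if the densities are positive and $|\log f_{\theta+\tau}-\log f_\theta|\le|\tau|M_\theta$ for small $\tau$, with $\Eb_\theta\exp\{cM_\theta\}<\infty$. This covers regular exponential families and the Cauchy and Laplace location families.

It is convenient to consider a statistic $T_n$ with values in $\R^d\times\R^m$, $m\ge0$, and to identify $\R^d$ with $\R^d\times\{0\}$. Except in Subsection~\ref{s25}, only the case $m=0$, $T_n=\hat\theta_n$ is needed. Put
\[
\cL_\theta(V)=\cL_\theta^{n,u}(V)=-(nu^2)^{-1}\log\Pb_\theta(T_n-\theta\in uV).
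\]
We pass to the limit in one of three regimes. For each we also say what it means for a statement to hold \emph{from level $N$ on}.
\begin{itemize}
\item[$\rS$.] A single scale: $u=u_n$ and $n\to\infty$, where $u_n\to0$, $nu_n^2\to\infty$. The statement must hold for all $n\ge N$.
\item[$\rM$.] All moderate scales: $u\to0$ and $nu^2\to\infty$ jointly. The statement must hold whenever $u\le1/N$ and $nu^2\ge N$.
\item[$\rB$.] The local Bahadur regime: $\liminf$ means $\liminf_{u\to0}\liminf_{n\to\infty}$, and similarly for $\limsup$. For each $u\le1/N$ the statement must hold for all sufficiently large $n$.
\end{itemize}
In each regime define the \emph{rate function}
\begin{equation}\label{defJ}
J_\theta(z)=\sup_{r>0}\,\liminf\cL_\theta(B(z,r))\in[0,\infty].
\end{equation}
It always exists and is lower semicontinuous. For compact $F$ and open $G$ we have
\begin{equation}\label{weak}
\liminf\cL_\theta(F)\ge\inf_FJ_\theta,\qquad\liminf\cL_\theta(G)\le\inf_GJ_\theta .
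\end{equation}
The first inequality follows by taking a finite cover, and the second is immediate.

We call $\theta$ an \emph{exact point} if the second inequality holds with $\limsup$ for all open $G$. Equivalently, $\liminf$ may be replaced by $\limsup$ in \eqref{defJ}. If, in addition, the first inequality holds for all closed $F$, we say that the \emph{Large Deviation Principle} (LDP) holds at $\theta$. In regimes $\rM$ and $\rB$ this is, respectively, the Moderate Deviation Principle and the local Bahadur Large Deviation Principle of \cite[Section~4]{er25}. The rate function there is $2J_\theta$, and it is also required to have compact level sets.

We call $\theta$ a \emph{convolution point} if
\begin{equation}\label{C}
(1-\lambda)J_\theta(z-\lambda v)+\lambda J_\theta(z+(1-\lambda)v)\le J_\theta(z)+\lambda(1-\lambda)q_\theta(v)
\end{equation}
for all $z\in\R^{d+m}$, $v\in\R^d$ and $0<\lambda<1$. This means that each function $h\mapsto J_\theta(z+h)-q_\theta(h)$ on $\R^d$ is either finite and concave or identically $+\infty$.

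\begin{lemma}\label{lform}
Let $m=0$. Then $\theta$ is a convolution point if and only if \eqref{conv} holds. In regimes $\rM$ and $\rB$, if $\theta$ is a convolution point and $J_\theta\not\equiv\infty$, then \eqref{supp} holds.
\end{lemma}

\begin{proof}
We omit the index $\theta$ and may assume $J\not\equiv\infty$. Under \eqref{conv}, $J-q$ is an infimum of affine functions, so it is concave. Conversely, let $J-q$ be finite and concave. It has a supporting affine function at every $\tau_0$. Hence there are $w$ and $r$ such that $J\le q(\cdot-w)+r$, with equality at $\tau_0$. So \eqref{conv} holds with $R(w)=\sup_\tau\{J(\tau)-q(\tau-w)\}\ge J(w)\ge0$.

In regimes $\rM$ and $\rB$ the identity $\cL^{n,u}(tV)=t^2\cL^{n,tu}(V)$ gives $J(t\tau)=t^2J(\tau)$ for $t>0$. Thus $q-J$ is convex and homogeneous of degree two. Convexity along rays forces $q-J\ge0$. The function $(2(q-J))^{1/2}$ is the gauge of the convex set $\{q-J\le1/2\}$. It is therefore finite, nonnegative and sublinear, and so it is the support function of a compact convex set containing $0$.
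\end{proof}

\subsection{Three-point inequality}\label{s22}

Put $\pi(\theta,\theta')=\Pb_\theta(f_{\theta'}(X_1)<f_\theta(X_1)/4)$. For three points $\theta,\theta_1,\theta_2$ we abbreviate $\pi=\pi(\theta,\theta_1)+\pi(\theta,\theta_2)$.

\begin{lemma}\label{lthree}
Fix $\theta\in\Theta$, $p>0$ and $H>0$. There is a function $\omega_\theta(u)\to0$, $u\to0$, with the following property. Let $\theta_i=\theta+uh_i\in\Theta$, $|h_i|\le H$, and let $\lambda_1,\lambda_2>0$, $\lambda_1+\lambda_2=1$. Put
\[
Q=\lambda_1q_\theta(h_1)+\lambda_2q_\theta(h_2)+p\,q_\theta(\lambda_1h_1+\lambda_2h_2).
\]
Then $\pi\le u^2\omega_\theta(u)$, and for every $n$ and every event $A$
\begin{equation}\label{three}
(\Pb_\theta(A)-n\pi)_+^{1+1/p}\le\Pb_{\theta_1}(A)^{\lambda_1}\,\Pb_{\theta_2}(A)^{\lambda_2}\exp\{nu^2(Q+\omega_\theta(u))\}.
\end{equation}
Under A2 the term $n\pi$ can be deleted.
\end{lemma}

\begin{proof}
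All remainders below are uniform in $h_i$ and $\lambda_i$. Put $L_i=f_{\theta_i}/f_\theta$, $g_i=L_i^{1/2}-1$, $g=(g_1,g_2)$, and
\[
\Gamma=\{L_1\ge1/4,\ L_2\ge1/4\},\qquad\Psi=L_1^{-p\lambda_1}L_2^{-p\lambda_2}.
\]
By A1, $g_i=uh_i^T\phi_\theta+o(u)$ in $\mathbb L_2(\Pb_\theta)$, and
\[
\Eb_\theta\bigl[|g|^2\min(1,|g|)\bigr]=o(u^2),\qquad2\Eb_\theta g_i+\Eb_\theta g_i^2=-\Pb_{\theta_i}(f_\theta=0)=o(u^2).
\]
Outside $\Gamma$ we have $|g|>1/2$, so $\pi=o(u^2)$. The Taylor polynomial of $\Psi$ at $g=0$ is
\[
\Pi=1-2p\sum\lambda_ig_i+p\sum\lambda_ig_i^2+2p^2\Bigl(\sum\lambda_ig_i\Bigr)^2 .
\]
Since $\Psi\le4^p$ on $\Gamma$, we have $|\Psi\mathbf 1(\Gamma)-\Pi|\le C|g|^2\min(1,|g|)$ everywhere. As $2\Eb_\theta(h^T\phi_\theta)^2=q_\theta(h)$, it follows that
\begin{equation}\label{Psi}
\Eb_\theta[\Psi;\Gamma]=1+pu^2Q+o(u^2).
\end{equation}
Let $\omega_\theta(u)$ be the least number for which $\pi\le u^2\omega_\theta(u)$ and $\Eb_\theta[\Psi;\Gamma]\le1+pu^2(Q+\omega_\theta(u))$ for all admissible $h_i,\lambda_i$.

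Put $Z_i=\prod_jL_i(X_j)$ and $a=p/(p+1)$. When all observations lie in $\Gamma$, we have $1=Z_1^{a\lambda_1}Z_2^{a\lambda_2}(\prod_j\Psi(X_j))^{1-a}$. Also $\Eb_\theta[Z_i;A]\le\Pb_{\theta_i}(A)$. H\"older's inequality gives
\[
\Pb_\theta(A)-n\pi\le\Pb_{\theta_1}(A)^{a\lambda_1}\,\Pb_{\theta_2}(A)^{a\lambda_2}\,(\Eb_\theta[\Psi;\Gamma])^{n(1-a)} .
\]
Raising this to the power $1/a$, we obtain \eqref{three}.

Now assume A2. The function $\chi(y)=y^{-2p}-1+2p(y-1)$ is nonnegative, and $\Eb_\theta\chi(L_i)=O(u^2)$ because $\Eb_\theta L_i\le1$. Since $y^{-2p}\le\chi(y)+1+2p$ and $\Psi^2\le L_1^{-2p}+L_2^{-2p}$, we get $\Eb_\theta[\Psi^2;\Gamma^c]=O(u^2)$. By the Cauchy--Schwarz inequality, $\Eb_\theta[\Psi;\Gamma^c]=o(u^2)$. So $\Gamma$ may be replaced by the whole sample space in \eqref{Psi} and in the argument after it.
\end{proof}

We shall apply \eqref{three} to three points that have nearly the same rate function and at which \eqref{C} fails. For $0<\eta<1$ put
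\[
J_\theta^\eta(y)=\min\Bigl\{1/\eta,\ \inf_{\bar B(y,\eta)}J_\theta\Bigr\}.
\]
Call $(z,v,\lambda)$ an \emph{$\eta$-defect at $\theta$} if $|z|\le1/\eta$, $0<|v|\le1/\eta$, $0<\lambda<1$, and
\begin{equation}\label{defect}
(1-\lambda)J_\theta^\eta(z-\lambda v)+\lambda J_\theta^\eta(z+(1-\lambda)v)>J_\theta(z)+\lambda(1-\lambda)q_\theta(v)+\eta .
\end{equation}

\begin{lemma}\label{ldefect}
Suppose $\theta$ is not a convolution point, and let $0<\delta\le1/2$. Then there are $z$, $v$ and an integer $k\ge2$ such that $(z,v,\lambda)$ is a $1/k$-defect at $\theta$ for all $\lambda\in[\delta,1-\delta]$.
\end{lemma}

\begin{proof}
Let \eqref{C} fail at $(z_0,v_0,\lambda_0)$. Consider $t\mapsto J_\theta(z_0+tv_0)-t^2q_\theta(v_0)$ on $[-\lambda_0,1-\lambda_0]$. After subtraction of a suitable affine function, it is positive at both endpoints and negative at $0$. Being lower semicontinuous, it then has a smallest minimizer $t^*$, which is an interior point. Put $z=z_0+t^*v_0$ and $v=\sigma v_0$ with small $\sigma>0$. The value at $t^*-\lambda\sigma$ exceeds the minimum, and the value at $t^*+(1-\lambda)\sigma$ is not below it. Hence \eqref{C} fails at $(z,v,\lambda)$ for every $\lambda\in(0,1)$.

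Suppose that for every large $k$ inequality \eqref{defect} fails with $\eta=1/k$ and some $\lambda_k\in[\delta,1-\delta]$. Take a subsequence with $\lambda_k\to\lambda$. By lower semicontinuity, $\liminf_kJ_\theta^{1/k}(y_k)\ge J_\theta(y)$ whenever $y_k\to y$. So \eqref{C} holds at $(z,v,\lambda)$, a contradiction.
\end{proof}

Given a set $U\subset\Theta$ and $v,\lambda,\rho$, a \emph{configuration of size $u$} is a triple $\theta,\theta_1,\theta_2\in U$ with
\begin{equation}\label{config}
\theta_i=\theta+uh_i,\qquad|h_1-\lambda v|<\rho,\qquad|h_2+(1-\lambda)v|<\rho .
\end{equation}

\begin{lemma}\label{lcells}
Fix a regime and $\eta\in(0,1)$. Then $\Theta$ can be divided into countably many cells $U$, each with its own constants $\rho,u_0>0$. Each cell consists either of exact points or of non-exact points, and in regime $\rS$ the cells are Lebesgue measurable. If $(z,v,\lambda)$ is an $\eta$-defect at some $\theta^*\in U$, the following statements hold.
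\begin{itemize}
\item[(a)] Let $U$ consist of exact points. In regime $\rM$, and under A2 also in regime $\rB$, there is no configuration of size $u<u_0$.
\item[(b)] Let $U$ consist of exact points. In regime $\rS$, for all large $n$, every configuration of size $u_n$ satisfies $n\pi\ge\frac12\exp\{-2nu_n^2/\eta\}$.
\item[(c)] Under A2, in every regime, there are arbitrarily small $u$ for which no configuration of size $u$ has $\theta=\theta^*$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\eps=\eta/10$. We use Lemma~\ref{lthree} with $p=2/(\eta\eps)$, $H=1+1/\eta$, $\lambda_1=1-\lambda$ and $\lambda_2=\lambda$. The cells are obtained by four successive countable subdivisions.

First, separate the exact points from the others and make $I(\theta)$ bounded on each part. For $h_1=\lambda v$, $h_2=-(1-\lambda)v$ we have $Q=\lambda(1-\lambda)q_\theta(v)$. So on each part we can choose $\rho\le\eta/5$ such that \eqref{config} and $|v|\le1/\eta$ imply
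\[
Q\le\lambda(1-\lambda)q_\theta(v)+\eps .
\]

Second, take a finite set $Y$ such that the balls $B(y,\rho)$, $y\in Y$, cover $\bar B(0,2/\eta)\subset\R^{d+m}$. Put
\[
a_\theta(y)=\min\Bigl\{1/\eta,\inf_{\bar B(y,4\rho)}J_\theta\Bigr\},\qquad b_\theta(y)=\min\Bigl\{2/\eta,\inf_{B(y,\rho)}J_\theta\Bigr\}.
\]
Subdivide so that $a_\theta(y)$, $b_\theta(y)$ and $q_\theta(v)$ vary by at most $\eps$ over each part, for all $y\in Y$ and $|v|\le1/\eta$.

Third, subdivide according to the least level $N\ge1/\eps$ from which on
\begin{equation}\label{lev1}
\cL_\theta(B(y,4\rho))\ge a_\theta(y)-\eps\quad\text{for all }y\in Y,
\end{equation}
and, if $\theta$ is exact,
\begin{equation}\label{lev2}
\cL_\theta(B(y,\rho))\le b_\theta(y)+\eps\quad\text{for all }y\in Y\text{ with }b_\theta(y)<2/\eta .
\end{equation}
Such a level exists by \eqref{weak} and the definition of an exact point.

Fourth, subdivide according to the largest $u_0\in\{1/N,1/(N+1),\ldots\}$ such that
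\begin{equation}\label{omega}
\omega_\theta(u)\le\min\Bigl\{\eps,\ \frac{\exp\{-2(N+1)/\eta\}}{2(N+1)}\Bigr\}\quad\text{for }u<u_0 .
\end{equation}
In regime $\rS$ the function \eqref{defJ} and its version with $\limsup$ are Borel in $(\theta,z)$. All quantities used above are thus Borel functions, or suprema and infima of Borel functions over Euclidean variables. Since analytic sets are Lebesgue measurable, so are the cells.

Let $(z,v,\lambda)$ be an $\eta$-defect at $\theta^*\in U$. Write $J^*=J_{\theta^*}(z)$; by \eqref{defect}, $J^*<1/\eta$. Put $z_1=z-\lambda v$, $z_2=z+(1-\lambda)v$, and choose $y_0,y_1,y_2\in Y$ at distance less than $\rho$ from $z,z_1,z_2$ respectively. We claim that for a configuration of size $u<u_0$ and for $nu^2\ge1/\eps$ the following conditions are incompatible:
\begin{itemize}
\item[(i)] inequality \eqref{lev1} holds at $\theta_1$ and at $\theta_2$;
\item[(ii)] $\cL_\theta(B(y_0,\rho))\le J^*+2\eps$;
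\item[(iii)] either A2 holds or $n\pi\le\frac12\exp\{-2nu^2/\eta\}$.
\end{itemize}
Suppose all three hold, and let $A=\{T_n-\theta\in uB(y_0,\rho)\}$. On $A$ we have $T_n-\theta_i\in uB(y_i,4\rho)$. Since $\bar B(y_i,4\rho)\subset\bar B(z_i,\eta)$, condition (i) gives
\[
-(nu^2)^{-1}\log\Pb_{\theta_i}(A)\ge a_{\theta^*}(y_i)-2\eps\ge J^\eta_{\theta^*}(z_i)-2\eps .
\]
By (ii) and (iii), the bracket on the left of \eqref{three} is at least $\Pb_\theta(A)/2\ge\exp\{-nu^2(J^*+3\eps)\}$. Taking logarithms in \eqref{three}, we obtain
\[
\sum\lambda_iJ^\eta_{\theta^*}(z_i)-2\eps\le(1+1/p)(J^*+3\eps)+Q+\eps\le J^*+\lambda(1-\lambda)q_{\theta^*}(v)+7\eps .
\]
Since $9\eps<\eta$, this contradicts \eqref{defect}. The claim is proved.

Condition (i) holds from level $N$ on. In a cell of exact points so does (ii), by \eqref{lev2}, because $b_\theta(y_0)\le b_{\theta^*}(y_0)+\eps\le J^*+\eps<2/\eta$. This proves (b), and also (a) in regime $\rB$. In regime $\rM$ take $n=\lceil N/u^2\rceil$. Then $N\le nu^2\le N+1$, and (iii) follows from \eqref{omega} and $\pi\le u^2\omega_\theta(u)$. This completes (a).

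For (c), note that $\liminf\cL_{\theta^*}(B(y_0,\rho))\le J^*$ by \eqref{weak}. In regimes $\rS$ and $\rM$, condition (ii) with $\theta=\theta^*$ therefore holds for pairs $(n,u)$ of arbitrarily high level. In regime $\rB$ there are arbitrarily small $u$ for which it holds for infinitely many $n$. In each case the claim excludes a configuration of size $u$ with $\theta=\theta^*$.
\end{proof}

\subsection{Convolution theorem for moderate deviations. All scales together}\label{s23}

\begin{theorem}\label{tM}
Assume A1. Let $\hat\theta_n$ satisfy the Moderate Deviation Principle at every $\theta\in\Theta$. Then \eqref{conv} and \eqref{supp} hold for all $\theta$ outside a set of packing dimension at most $d-1$. Under A2 the same is true for the local Bahadur Large Deviation Principle.
\end{theorem}

If $J_\theta(\tau)=\frac12\tau^T\Sigma^{-1}\tau$, then $K_\theta$ is the ellipsoid with $h^2_{K_\theta}(\tau)=\tau^T(I(\theta)-\Sigma^{-1})\tau$. In general, the convex set $K_\theta$ takes the place of this matrix of information loss.

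\begin{corollary}\label{cdir}
Let the LDP and \eqref{supp} hold at $\theta$. Then the efficient directions $\{\tau:J_\theta(\tau)=q_\theta(\tau)\}$ form a closed convex cone. Either $J_\theta=q_\theta$, or $J_\theta<q_\theta$ on an open half-space. If $\lim\cL_\theta(V)=\inf_Vq_\theta$ for the exterior $V$ of one simplex circumscribed about the ellipsoid $\{q_\theta\le1\}$, then $J_\theta=q_\theta$.
\end{corollary}

Thus attaining the bound \eqref{bound} for a single set $V$ can force its attainment for all open sets.

\begin{proof}[Proof of Theorem~\ref{tM}]
The LDP with $F=\R^d$ shows that $J_\theta\not\equiv\infty$. By Lemma~\ref{lform} it suffices to bound the dimension of the set of points that are not convolution points.

Fix $\delta\in(0,1/2)$. By Lemma~\ref{ldefect}, this set is covered by countably many cells $U$, corresponding to $\eta=1/2,1/3,\ldots$, of the following kind: at some point of $U$ there are $z,v$ such that $(z,v,\lambda)$ is an $\eta$-defect for all $\lambda\in[\delta,1-\delta]$. By Lemma~\ref{lcells}(a), $U$ contains no configuration of size less than $u_0$ for any of these $\lambda$.

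Take a cube of side $r<u_0|v|$ with an edge parallel to $v$. For $j\ge1$ put $w=\rho\delta^jr/|v|$. Cut the cube into $O(w^{1-d})$ tubes parallel to $v$ whose cross-sections have diameter less than $w$.

Consider a finite subset of $U$ in one tube, and suppose its projection on the direction $v$ spans an interval of length $\ell\ge\delta^jr$. Let $\theta_1$ and $\theta_2$ be points of the subset with the largest and the smallest projection, and put $u=\ell/|v|<u_0$. Then $w\le\rho u$. If the projection of another point $\theta$ of the subset is at distance $\lambda\ell$ from that of $\theta_1$, then \eqref{config} holds. Hence $\lambda\notin[\delta,1-\delta]$. So the subset splits into two groups, each spanning a length at most $\delta\ell$.

After $j$ such steps, any finite subset of $U$ in a tube is split into at most $2^j$ groups, each spanning a length at most $\delta^jr=w|v|/\rho$. The number of $w$-separated points in such a group is bounded independently of $j$. Thus a $w$-separated subset of $U$ in the cube has $O(2^jw^{1-d})$ points. The part of $U$ in the cube therefore has upper box dimension at most $d-1+\log2/\log(1/\delta)$.

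A countable union of such sets has packing dimension at most the same number. It remains to let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cdir}]
The efficient directions form the cone $\{h_{K_\theta}\le0\}$. If $K_\theta$ contains $\kappa\ne0$, then $J_\theta(\tau)<q_\theta(\tau)$ whenever $\kappa^T\tau>0$. Under the last hypothesis, $J_\theta\ge1$ on $V$ by \eqref{weak}, and on its closure by continuity. Hence the $d+1$ points where the simplex touches the ellipsoid are efficient directions. Their images under $I(\theta)$ are outer normals of the simplex, so they positively span $\R^d$.
\end{proof}

\subsection{Convolution theorem for moderate deviations. A single scale}\label{s24}

In regime $\rM$ we could choose $n$ so that the term $n\pi$ in \eqref{three} was negligible. At a prescribed scale this freedom is lost, and A1 gives no rate in the relation $\pi=o(u^2)$. Nevertheless, A1 does give a rate on average over parameters and scales.

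\begin{theorem}\label{tS}
Assume A1. Let $nu_n^2\to\infty$ and
\[
nu_n^2=o(\log\log n).
\]
Then, for any estimator, \eqref{conv} holds in regime $\rS$ at almost every exact point. In particular, if the LDP at the scale $u_n$ holds for all $\theta$, then \eqref{conv} holds for almost all $\theta$.
\end{theorem}

Theorem~\ref{tfail} below shows that the condition on $u_n$ is sharp. The proof uses the following lemma.

\begin{lemma}\label{ldini}
Under A1, $\Theta$ is a countable union of bounded Borel sets $D$ such that
\begin{equation}\label{dini}
\int_D\int_D\frac{\pi(\theta,\theta')}{|\theta-\theta'|^{d+2}}\,d\theta\,d\theta'<\infty .
\end{equation}
\end{lemma}

\begin{proof}
For $k\ge1$ consider the set of $\theta$ such that $\|f_{\theta'}^{1/2}-f_\theta^{1/2}\|_{\mathbb L_2(\mu)}\le k|\theta'-\theta|$ for all $\theta'\in\Theta$ with $|\theta'-\theta|<1/k$. These sets are closed in $\Theta$, and by A1 they cover $\Theta$. Cut the $k$-th set into countably many Borel sets $D$ of diameter less than $1/k$.

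On $D$ the map $\theta\mapsto f_\theta^{1/2}$ is Lipschitz. By Kirszbraun's theorem and multiplication by a smooth cutoff, it extends to a compactly supported Lipschitz map from $\R^d$ to $\mathbb L_2(\mu)$. Let $s(\theta,x)$ be a jointly measurable version of the extension. Then
\[
\iint|s(\theta+h,x)-s(\theta,x)|^2\,d\theta\,d\mu\le C|h|^2 .
\]
By Plancherel's theorem and Fatou's lemma, $s(\cdot,x)$ belongs to the Sobolev space $H^1(\R^d)$ for almost all $x$, and $\iint|\nabla_\theta s|^2\,d\theta\,d\mu<\infty$.

Fix such an $x$, omit it from the notation, and fix a unit vector $\nu$. Put
\[
M(\theta)=\sup_{r>0}\frac1r\int_0^r|\nabla s(\theta+t\nu)|\,dt .
\]
The Hardy--Littlewood inequality on lines parallel to $\nu$ gives $\int M^2d\theta\le C\int|\nabla s|^2d\theta$. For almost all $(\theta,r)$ we have $|s(\theta+r\nu)-s(\theta)|\le rM(\theta)$. Hence $|s(\theta+r\nu)|<|s(\theta)|/2$ is possible only for $r>|s(\theta)|/(2M(\theta))$. Consequently
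\[
\int_{\R^d}\int_0^\infty s^2(\theta)\,\mathbf 1\bigl(|s(\theta+r\nu)|<|s(\theta)|/2\bigr)\,\frac{dr}{r^3}\,d\theta\le2\int M^2d\theta\le C\int|\nabla s|^2d\theta .
\]
Integrating over $\nu$ and $x$, and using polar coordinates $\theta'=\theta+r\nu$, we obtain \eqref{dini}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tS}]
By Lemmas~\ref{lform} and~\ref{ldefect}, every exact point at which \eqref{conv} fails has an $\eta$-defect $(z,v,1/2)$ for some $\eta=1/k$. Let $U$ be its cell, and let $D$ be a set from Lemma~\ref{ldini}. There are only countably many pairs $(U,D)$. So it suffices to prove that $U'=U\cap D$ has Lebesgue measure zero.

Suppose its measure is positive. Decreasing $\rho$, we may assume $\rho<|v|/4$. Put $B_1=B(v/2,\rho)$, $B_2=B(-v/2,\rho)$ and
\[
\Sigma_n=\{(\theta,h_1,h_2)\in U'\times B_1\times B_2:\ \theta+u_nh_1\in U',\ \theta+u_nh_2\in U'\}.
\]
By continuity of translations in $\mathbb L_1$, the measure of $\Sigma_n$ tends to that of $U'\times B_1\times B_2$, which is positive. Every point of $\Sigma_n$ gives a configuration of size $u_n$.

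Let $\gamma_n$ be the part of the integral \eqref{dini} taken over the region
\begin{equation}\label{ring}
u_n|v|/4<|\theta-\theta'|<u_n|v| .
\end{equation}
Integrate the inequality of Lemma~\ref{lcells}(b) over $\Sigma_n$ and substitute $\theta'=\theta+u_nh_i$. For large $n$ this gives
\[
c\exp\{-2nu_n^2/\eta\}\le n\int_{\Sigma_n}\pi\,d\theta\,dh_1\,dh_2\le Cnu_n^2\,\gamma_n .
\]
Since $nu_n^2=o(\log\log n)$, it follows that $\gamma_n\ge(\log n)^{-1/2}$ for large $n$.

Take $n_j=2^{j^2}$. Then $\sum_j\gamma_{n_j}=\infty$. On the other hand, $1\le nu_n^2\le\log\log n$ for large $n$, so $u_{n_{j+1}}/u_{n_j}\to0$. The regions \eqref{ring} with $n=n_j$ are therefore disjoint for large $j$, and \eqref{dini} gives $\sum_j\gamma_{n_j}<\infty$. This contradiction proves the theorem.
\end{proof}

\subsection{Convolution theorem for arbitrary estimators}\label{s25}

A set $U$ is \emph{porous} if for each $\theta\in U$ there is $c>0$ such that $B(\theta,r)\setminus U$ contains a ball of radius $cr$ for arbitrarily small $r$. A countable union of porous sets is \emph{$\sigma$-porous}. Such a set has measure zero and is of the first category \cite{za}.

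Call an estimator $\theta_n^*$ \emph{efficient} if it satisfies $\liminf\cL_\theta(F)\ge\inf_Fq_\theta$ for all closed $F$ and all $\theta$.

\begin{theorem}\label{tA}
Assume A1 and A2, and fix any of the regimes $\rS$, $\rM$, $\rB$. For every estimator $\hat\theta_n$, formula \eqref{conv} holds outside a $\sigma$-porous set. If an efficient estimator $\theta_n^*$ exists, then outside a $\sigma$-porous set \eqref{conv} holds with
\begin{equation}\label{R}
R_\theta(w)=\sup_{r>0}\,\liminf\Bigl(-(nu^2)^{-1}\log\Pb_\theta\bigl(\hat\theta_n-\theta_n^*\in uB(w,r)\bigr)\Bigr).
\end{equation}
At these points $J_\theta\ge q_\theta$ if and only if $R_\theta(w)=\infty$ for all $w\ne0$.
\end{theorem}

\begin{proof}
Consider any statistic $T_n$. Let $\theta^*$ have an $\eta$-defect $(z,v,\lambda)$ with $\eta=1/k$, and let $U$ be its cell. By Lemma~\ref{lcells}(c), for arbitrarily small $u$ one of the balls $B(\theta^*+u\lambda v,\rho u)$, $B(\theta^*-u(1-\lambda)v,\rho u)$ misses $U$. So the points of $U$ that have an $\eta$-defect form a porous set. By Lemma~\ref{ldefect}, all points outside a $\sigma$-porous set are convolution points. With $T_n=\hat\theta_n$ this proves the first assertion.

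Now take $T_n=(\theta_n^*,\hat\theta_n-\theta_n^*)$, and denote its rate function by $\tilde J_\theta(x,w)$. Efficiency of $\theta_n^*$ gives $\tilde J_\theta(x,w)\ge q_\theta(x)$. At a convolution point, the function $x\mapsto\tilde J_\theta(x,w)-q_\theta(x)$ is thus either identically $+\infty$ or concave and nonnegative on $\R^d$. In both cases it is constant. Hence
\[
\tilde J_\theta(x,w)=q_\theta(x)+\tilde R(w).
\]

Let $l(x,w)$ be either $w$ or $x+w$. The rate function of $l(T_n-\theta)$ at $y$ equals $\inf\{\tilde J_\theta(z):l(z)=y\}$. Indeed, it is at most this infimum by the second inequality in \eqref{weak}. For the converse, cover $l^{-1}(B(y,r))$ by the set $\{|x|\ge C\}$ and the compact set $\{|x|\le C,\ |l(x,w)-y|\le r\}$. Apply efficiency of $\theta_n^*$ to the former and \eqref{weak} to the latter. Then let $r\to0$, using lower semicontinuity, and let $C\to\infty$.

The choice $l=w$ shows that $\tilde R$ is the function \eqref{R}, and the choice $l=x+w$ gives \eqref{conv}. The last assertion follows because $\tau\mapsto q_\theta(\tau-w)-q_\theta(\tau)$ is unbounded below for $w\ne0$.
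\end{proof}

\section{Possible rate functions and exceptional sets}\label{s3}

In this section the $X_i$ are normal with mean $\theta\in\R^d$ and identity covariance matrix. Then A1 and A2 hold, and $q_\theta(\tau)=|\tau|^2/2$. We work in regime $\rM$. A nonnegative function \eqref{supp} has compact level sets exactly when $K_\theta\subset B(0,1)$. The next two theorems show that Theorems~\ref{tM} and~\ref{tA} cannot be improved as regards the form of the rate function or the dimension of the exceptional set.

\begin{theorem}\label{tconverse}
For every compact convex set $K$ with $0\in K\subset B(0,1)$ there is an estimator that satisfies the Moderate Deviation Principle at every $\theta$ with $J_\theta(\tau)=\frac12(|\tau|^2-h_K^2(\tau))$.
\end{theorem}

\begin{theorem}\label{texc}
Let $d\ge2$. There is an estimator that satisfies the Moderate Deviation Principle everywhere and for which \eqref{conv} fails on a hyperplane. There is also an estimator for which \eqref{conv} fails on a set of Hausdorff dimension $d$.
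\end{theorem}

In both proofs $\bar X_n$ is the sample mean and $\xi$ is an independent standard normal variable. Put $x=(\bar X_n-\theta)/u$ and $s=|\xi|/(u\sqrt n)$. The pair $(x,s)$ satisfies a large deviation principle with speed $nu^2$ and rate function $(|x|^2+s^2)/2$, $s\ge0$.

\begin{proof}[Proof of Theorem~\ref{tconverse}]
Let $\kappa$ be a further independent random vector whose law has support $K$. Put $b(\kappa)=\kappa(1-|\kappa|^2)^{-1/2}$ and $\hat\theta_n=\bar X_n+n^{-1/2}|\xi|\,b(\kappa)$. Then $(\hat\theta_n-\theta)/u=x+s\,b(\kappa)$. The triple $(x,s,\kappa)$ has rate function $(|x|^2+s^2)/2$ on $\R^d\times[0,\infty)\times K$. The contraction principle \cite[Section~4.2]{dz} gives the LDP with
\[
2J_\theta(\tau)=\min_{\kappa\in K}\min_{s\ge0}\bigl(|\tau-s\,b(\kappa)|^2+s^2\bigr)=\min_{\kappa\in K}\bigl(|\tau|^2-(\kappa^T\tau)_+^2\bigr)=|\tau|^2-h_K^2(\tau).\qedhere
\]
\end{proof}

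\begin{proof}[Proof of Theorem~\ref{texc}]
Here subscripts $1$ and $d$ denote coordinates, and $\nu$ is the first basis vector. For a closed set $W\subset\R$ put
\[
\hat\theta_n=\bar X_n+\min\{n^{-1/2}|\xi|,\ \operatorname{dist}(\bar X_{n,d},W)\}\,\nu .
\]
Then $(\hat\theta_n-\theta)/u=x+\min\{s,\Delta_u(x_d)\}\nu$, where $\Delta_u(t)=\operatorname{dist}(\theta_d+ut,W)/u$.

Let $\theta_d\in W$. The functions $\Delta_u$ are $1$-Lipschitz and vanish at $0$. So every sequence of pairs $(n,u)$ with $u\to0$, $nu^2\to\infty$ has a subsequence along which $\Delta_u\to\Delta$ locally uniformly. Along it, the contraction principle for locally uniformly convergent maps gives a large deviation principle with rate function
\[
|\tau|^2/2-\Lambda(\tau_1,\Delta(\tau_d)),\qquad\Lambda(t,b)=\max_{0\le s\le b}(st-s^2).
\]
These functions are locally equicontinuous, and $\Lambda$ is nondecreasing in $b$. Since $\Delta_u(t)=t\Delta_{ut}(1)$ for $t>0$, we get
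\[
J_\theta(\tau)=|\tau|^2/2-\Lambda(\tau_1,\beta\tau_d)\quad\text{for }\tau_d>0,\qquad\beta=\limsup_{u\to0}\Delta_u(1).
\]
Suppose $\beta>0$. For $\tau_1=1$ and $0<\tau_d<1/(2\beta)$ we have $J_\theta(\tau)-q_\theta(\tau)=\beta^2\tau_d^2-\beta\tau_d$. This is strictly convex in $\tau_d$, so \eqref{conv} fails.

Take $W=\{0\}$. If $\theta_d=0$, then $\Delta_u(t)=|t|$ and $\beta=1$. If $\theta_d\ne0$, then $\Delta_u\to\infty$ locally uniformly. In both cases no subsequence is needed, so the LDP holds. This gives the first assertion.

For the second take $W=\bigcup_{j\ge1}(2j+W_j)$, where $W_j\subset[0,1]$ is the central Cantor set with ratio $a_j<1/2$ and $a_j\to1/2$. This set is closed and has Hausdorff dimension $1$. If a point of $W_j$ lies in the left subinterval at infinitely many steps of the construction, the midpoints of the adjacent gaps give $\beta\ge1-2a_j$. Any other point is isolated from the right, and then $\beta=1$. So \eqref{conv} fails on $\R^{d-1}\times W$.
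\end{proof}

\section{Scales above the iterated logarithm and local Bahadur efficiency}\label{s4}

Consider the location family $f_\theta(x)=\prod_{j=1}^df(x_j-\theta_j)$, $\theta\in\R^d$, where $f$ vanishes outside $(-1,1)$ and
\begin{equation}\label{dens}
f(t)=\frac{c\,y}{\log^2(e/y)},\qquad y=1-|t|>0 .
\end{equation}
The score $\ell(t)=-f'(t)/f(t)=\operatorname{sign}(t)\,y^{-1}(1+2/\log(e/y))$ is increasing, and $\iota=\int\ell^2f\,dt<\infty$. So $f^{1/2}\in H^1(\R)$, and A1 holds with $q_\theta(\tau)=\iota|\tau|^2/2$.

\begin{theorem}\label{tfail}
In the model \eqref{dens} the following statements hold.
\begin{itemize}
\item[(a)] Let $u_n\to0$ and $\liminf nu_n^2/\log\log n>0$. There is an estimator that satisfies the LDP at the scale $u_n$ for all $\theta$ and for which \eqref{conv} fails for all $\theta$.
\item[(b)] Let $J$ be any continuous function with $J(t\tau)=t^2J(\tau)$ for $t>0$ and $0<J(\tau)<\iota|\tau|^2/2$ for $\tau\ne0$. There is one estimator that satisfies the LDP with $J_\theta=J$ for all $\theta$, both in regime $\rB$ and at every scale $u_n\to0$ with $nu_n^2/\log\log n\to\infty$.
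\end{itemize}
Both estimators are translation equivariant and $u_n$-consistent in the sense of \cite{er25}.
\end{theorem}

\begin{proof}
Let $A_n$ be the event that the sample range exceeds $2-n^{-1/2}$ in every coordinate, and let $M_n$ be the vector of midranges. On $A_n$ we have $|M_n-\theta|\le(d/n)^{1/2}$.

A coordinate of an observation lies within $n^{-1/2}/2$ of a given endpoint of its support with probability at least $c/(n\log^2n)$. Using one half of the sample for each endpoint, and the independence of the coordinates, we obtain
\begin{equation}\label{An}
\Pb_\theta(A_n)\ge c\,(\log n)^{-4d}.
\end{equation}
This probability does not depend on $\theta$.

(a) By \eqref{An}, there is $a>0$ such that $p_n=\exp\{-anu_n^2\}/\Pb_\theta(A_n)\le1/2$ for large $n$. Let $\sigma^2$ be the variance of $f$, and take $z_0$ with $|z_0|^2/(2\sigma^2)>a$. Toss an independent coin with success probability $p_n$. Put $\hat\theta_n=M_n+u_nz_0$ if $A_n$ occurs and the toss succeeds, and $\hat\theta_n=\bar X_n$ otherwise.

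The first case has probability $\exp\{-anu_n^2\}$, and in it $(\hat\theta_n-\theta)/u_n=z_0+o(1)$. The second case contributes between one half and the whole of $\Pb_\theta(\bar X_n-\theta\in u_nV)$ to the probability of any set $V$. By the moderate deviation theorem for sample means \cite[Theorem~3.7.1]{dz}, the LDP holds with $J_\theta(\tau)=|\tau|^2/(2\sigma^2)$ for $\tau\ne z_0$ and $J_\theta(z_0)=a$. This function is finite and discontinuous, so $J_\theta-q_\theta$ is not concave.

(b) Choose $\alpha<\alpha'<\iota$ with $J(\tau)\le\alpha|\tau|^2/2$. We first construct an equivariant estimator $\tilde\theta_n$ such that, for some $t_0>0$,
\begin{equation}\label{huber}
\Pb_\theta(|\tilde\theta_n-\theta|\ge t)\le C\exp\{-n\alpha t^2/2\},\qquad0\le t\le t_0,\quad n\ge1 .
\end{equation}
Following Huber \cite{hu}, put $\psi=\max\{-b,\min\{b,\ell\}\}$ on $(-1,1)$ and $\psi(t)=b\operatorname{sign}t$ elsewhere. Take $b$ so large that $\int\psi^2f>\alpha'$. Define the coordinates of $\tilde\theta_n$ by
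\[
\tilde\theta_{n,j}=\sup\Bigl\{t:\ \sum_{i=1}^n\psi(X_{i,j}-t)\ge0\Bigr\}.
\]
As $t\to0$, the bounded variable $\psi(X_{1,j}-\theta_j-t)$ has mean $-t\int\psi\ell f+o(t)$ and variance $\int\psi^2f+o(1)$. Moreover $\int\psi\ell f\ge\int\psi^2f$. Since $\psi$ is monotone, Bernstein's inequality gives
\[
\Pb_\theta(|\tilde\theta_{n,j}-\theta_j|>t)\le2\exp\{-n\alpha't^2/2\},\qquad0\le t\le t_0 .
\]
Hence the independent variables $\zeta_j=\min\{|\tilde\theta_{n,j}-\theta_j|,t_0\}$ satisfy $\Eb_\theta\exp\{n\alpha\zeta_j^2/2\}\le C$. For $t\le t_0$, the event in \eqref{huber} implies $\sum\zeta_j^2\ge t^2$. So \eqref{huber} follows from Markov's inequality.

Let $Z$ be independent of the sample, with density proportional to $\exp\{-J\}$. Put $\hat\theta_n=M_n+n^{-1/2}Z$ on $A_n$, and $\hat\theta_n=\tilde\theta_n$ otherwise. The vector $Z/(u\sqrt n)$ has density $c(nu^2)^{d/2}\exp\{-nu^2J\}$, so it satisfies a large deviation principle with speed $nu^2$ and rate function $J$. On $A_n$ it differs from $(\hat\theta_n-\theta)/u$ by at most $(d/(nu^2))^{1/2}$. In the regimes under consideration, \eqref{An} gives $\log\Pb_\theta(A_n)=o(nu^2)$. Therefore the probabilities $\Pb_\theta(\hat\theta_n-\theta\in uV,\ A_n)$ obey both bounds of the LDP with rate function $J$.

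It remains to check the bound for a closed set $F$ on the complement of $A_n$. Let $r=\operatorname{dist}(0,F)$. For $ur\le t_0$, by \eqref{huber}, this complement contributes at most $C\exp\{-nu^2\alpha r^2/2\}$. Since $\alpha r^2/2\ge\inf_FJ$, the LDP follows.

Both estimators are equivariant by construction, and $(\hat\theta_n-\theta)/u_n\to0$ in probability. The convergence is uniform in $\theta$ by equivariance, which gives $u_n$-consistency.
\end{proof}

Suppose that $nu_n^2/\log\log n$ has a limit in $[0,\infty]$. By Theorems~\ref{tS} and~\ref{tfail}(a), the almost everywhere convolution theorem at the scale $u_n$ holds in all experiments with finite Fisher information if and only if this limit is zero.

Finally, the Moderate Deviation Principle implies the local Bahadur Large Deviation Principle with the same rate function \cite[Theorem~4.1]{er25}. For $d\ge2$, take $J$ in Theorem~\ref{tfail}(b) to be nowhere differentiable on the unit sphere. Then $J$ is the local Bahadur rate function of an estimator at every $\theta$. By Theorem~\ref{tM}, no estimator in the same model satisfies the Moderate Deviation Principle with this rate function at every $\theta$. Thus the two principles share the same lower bound but admit different classes of rate functions.

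\begin{thebibliography}{99}

\bibitem{ba} R. R. Bahadur. On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a} 22 (1960), 229--252.

\bibitem{be} R. Beran. The role of H\'ajek's convolution theorem in statistical theory. \emph{Kybernetika} 31 (1995), 221--237.

\bibitem{dz} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{er03} M. S. Ermakov. Asymptotically efficient statistical inference for moderate deviation probabilities. \emph{Theory Probab. Appl.} 48 (2004), 622--641.

\bibitem{er12} M. S. Ermakov. The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities. \emph{Electron. J. Stat.} 6 (2012), 2150--2184.

\bibitem{er25} M. S. Ermakov. Bahadur asymptotic efficiency in the zone of moderate deviation probabilities. arXiv:2504.19331 (2025).

\bibitem{er26} M. S. Ermakov. Parametric statistical inference in the zone of moderate deviation probabilities. arXiv:2604.24736 (2026).

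\bibitem{fu} J. C. Fu. On a theorem of Bahadur on the rate of convergence of point estimators. \emph{Ann. Statist.} 1 (1973), 745--749.

\bibitem{ha} J. H\'ajek. A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14 (1970), 323--330.

\bibitem{hth} J. Hirukawa, M. Taniguchi and M. Hallin. A second-order extension of H\'ajek's convolution theorem with statistical applications. arXiv:2609.32718 (2026).

\bibitem{hu} P. J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35 (1964), 73--101.

\bibitem{in} N. Inagaki. On the limiting distribution of a sequence of estimators with uniformity property. \emph{Ann. Inst. Statist. Math.} 22 (1970), 1--13.

\bibitem{ng} H.-M. Nguyen. Some new characterizations of Sobolev spaces. \emph{J. Funct. Anal.} 237 (2006), 689--720.

\bibitem{ps} A. Puhalskii and V. Spokoiny. On large-deviation efficiency in statistical inference. \emph{Bernoulli} 4 (1998), 203--272.

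\bibitem{va} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{vo} V. Vovk. Superefficiency from the vantage point of computability. \emph{Statist. Sci.} 24 (2009), 73--86.

\bibitem{za} L. Zaj\'{\i}\v{c}ek. Porosity and $\sigma$-porosity. \emph{Real Anal. Exchange} 13 (1987/88), 314--350.

\end{thebibliography}

\end{document}
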